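# Branch-and-bound work of objective space methods on random multiobjective knapsack problems, and an almost linear-time alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**
Objective space methods are usually analyzed by counting solver calls. We analyze the work inside the calls, for knapsack problems with $n$ items, a fixed number $p\ge2$ of objectives, independent uniform real coefficients and a capacity proportional to $n$. The solver is LP-based branch-and-bound that branches on variables, generates no cuts and starts a new tree in each call. All results hold with probability tending to one. The nondominated set has $N=n^{2p-2+o(1)}$ points. Every empty search zone is refuted by some tree with $n^{p+o(1)}$ leaves. Conversely, every cover of the search region by empty zones contains $N^{1-o(1)}$ zones that need $n^{p-o(1)}$ leaves each. Methods such as the defining point algorithm therefore need at least $N^{3/2}n^{1-o(1)}$ nodes, whatever the branching rule. In contrast, a single tree with $Nn^{1+o(1)}$ leaves suffices if nodes are pruned against the whole search region. For every fixed $\varepsilon>0$ we also give an algorithm that computes the entire nondominated set with $N^{1+\varepsilon}$ operations on real numbers. The proofs rest on a sharp entropy threshold for rounding fractional solutions.

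**Keywords** Multiobjective optimization · Objective space algorithms · Search region · Branch-and-bound · Random knapsack problems · Entropy

## 1 Introduction

An objective space method solves a multiobjective integer program through a series of single-objective problems. Its running time depends on the number of solver calls and on the effort per call. Theory has concentrated on the first factor. Dächert et al. (2024) show that the defining point algorithm (DPA) finds all $N$ nondominated points of a problem with $p$ objectives in $O(N^{\lfloor p/2\rfloor})$ calls. They study the second factor experimentally and find that many simple subproblems are preferable to fewer disjunctive ones.

Their data also show that the second factor is not constant. On three-objective knapsack instances with 50 and 100 items, their faster variant makes about two calls per point at both sizes, while the time per point almost triples. This raises two questions. How much work does the solver do in total? And how much of it is caused by splitting the problem into independent calls?

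We study both questions for random knapsack problems with $n$ items, fixed $p\ge2$ and uniform real coefficients. The solver is LP-based branch-and-bound with variable branching and without cuts. With probability tending to one, the following bounds hold.

| Quantity | Bound | Result |
|---|---|---|
| Number $N$ of nondominated points | $n^{2p-2+o(1)}$ | Corollary 2 |
| Smallest tree for the hardest empty search zone | $n^{p+o(1)}$ | Theorems 2 and 4 |
| Total tree size, one tree per zone | at least $n^{3p-2-o(1)}$ | Theorem 4 |
| Smallest single tree for the whole search region | at most $n^{2p-1+o(1)}$ | Theorem 3 |
| Operations of a new algorithm, for fixed $\varepsilon>0$ | at most $n^{2p-2+\varepsilon}$ | Theorem 5 |

Treating the zones separately thus multiplies the number of nodes by at least $N^{1/2-o(1)}$. No rule for selecting zones or branching variables avoids this loss. The new algorithm takes time almost linear in the size of its output. For three objectives the exponents of $n$ are at least 7 for zone-based methods and $4+\varepsilon$ for the new algorithm.

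We explain the main difficulties in Sect. 1.1 and define the model in Sect. 1.2. Section 2 proves the entropy threshold, and Sect. 3 derives the bounds on tree sizes. Earlier work is discussed in Sect. 4. Section 5 presents the algorithm, and Sect. 6 states what remains open.

### 1.1 Challenges in analyzing the work of the solver

Random integer programs with few constraints have an integrality gap of order at most $(\ln n)^2/n$. This leads to branch-and-bound trees of polynomial size (Dyer and Frieze 1989; Dey et al. 2023). For our purpose this is not enough, for three reasons.

First, the constant in the gap bound determines the degree of the polynomial, so it must be known exactly. Second, the right-hand sides of the subproblems are computed from the instance, so the analysis must cover all of them at once. Third, only about $\ln n$ items matter in each subproblem. Among polynomially many subproblems, some have an atypical set of such items.

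We therefore measure a subproblem by the largest entropy of a point in its LP relaxation. If this entropy exceeds $(p+\varepsilon)\ln n$, the subproblem has an integer solution, and this holds uniformly over all subproblems. On the other hand, many subproblems with entropy at least $(p-\varepsilon)\ln n$ have no integer solution, and a tree that proves this must be large.

### 1.2 Problem formulation and notation

Fix $p\ge2$ and $\beta\in(0,1/2)$. The items $(c_i,w_i)$, $i=1,\dots,n$, are independent and uniform on $[0,1]^p\times[0,1]$. Let $C$ be the matrix with columns $c_i$, and let $b=\beta n$. We consider

$$\max\{Cx: x\in X\},\qquad X=P\cap\{0,1\}^n,\qquad P=\{y\in[0,1]^n: w\cdot y\le b\}.$$

This is a continuous counterpart of the knapsack benchmark of Kirlik and Sayın (2014). The nondominated set is denoted by $Z_N$. The relations $\geqq$ and $>$ between vectors hold in every component, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm.

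The *search region* is

$$S=\{z>-\mathbf 1:\ \text{no } x\in X \text{ has } Cx\geqq z\}.$$

The *search zone* with corner $u\in\mathbb R^p$ is $\Gamma(u)=\{z:z>u\}$. It is *empty* if it contains no $Cx$ with $x\in X$. A *zone cover* is a finite family of empty zones whose union contains $S$. Since we maximize, corners play the role of the local upper bounds in Dächert et al. (2024).

A *tree* has the cube $[0,1]^n$ at its root. Each inner node has two children, obtained by fixing one free variable to 0 and to 1. For a set $G\subseteq\mathbb R^p$, a node is *live* if its face of the cube contains some $y\in P$ with $Cy\in G$. The tree *refutes* $G$ if no leaf is live. For an empty zone, $\tau(u)$ is the least number of leaves of a tree refuting $\Gamma(u)$. Fixing a variable by reduced costs counts as a branching step. Cutting planes and general disjunctions are not part of the model.

Suppose that branch-and-bound maximizes $(Cx)_1$ subject to $(Cx)_j>u_j$ for $j\ge2$, and finds the optimal value $u_1$. Then its tree refutes $\Gamma(u)$, whatever starting solution was supplied. The tree of a weighted Tchebychev scalarization likewise refutes a zone. DPA stops only when the refuted zones cover $S$. Its total number of nodes is therefore at least $\sum\tau(u)$, summed over some zone cover. The same applies to every method that establishes completeness in this way.

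Throughout, $\varepsilon\in(0,1]$ is fixed, $n$ is large, and

$$L=\ln n,\qquad \sigma=L/n.$$

Implied constants may depend on $p$, $\beta$ and $\varepsilon$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. The *entropy* of $y\in[0,1]^n$ is $H(y)=\sum_i h(y_i)$, where $h(t)=-t\ln t-(1-t)\ln(1-t)$.

## 2 An entropy threshold for search zones

### 2.1 Reduced profits

A *cell* is the intersection of $[0,1]^{p+1}$ with at most four open or closed halfspaces. We write $\#G$ for the number of items in a cell $G$.

**Lemma 1** *There is a constant $K_0$, and for each $\eta>0$ a constant $\kappa>0$, such that with probability at least $1-1/n$ every cell $G$ satisfies:*

1. *$\frac n2\operatorname{vol}G-K_0L\le\#G\le2n\operatorname{vol}G+K_0L$.*
2. *If $\operatorname{vol}G\le\kappa\sigma$, then $\#G\le\eta L$.*
3. *The sum of the items in $G$ differs from $n\int_G z\,dz$ by at most $n^{2/3}$ in each component.*

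*Proof* Normalize the halfspaces, round their coefficients to multiples of $n^{-2}$, and shift their right-hand sides by $O(n^{-2})$. This places every cell between two members of a fixed family of $n^{O(1)}$ cells whose volumes differ by $O(n^{-2})$.

A binomial variable $Y$ with mean $m$ satisfies

$$\Pr(Y\ge2m+t)\le2^{-t},\qquad \Pr(Y\le m/2-t)\le e^{-t},\qquad \Pr(Y\ge t)\le(em/t)^t.$$

A union bound over the family gives parts 1 and 2. Part 3 follows in the same way from Hoeffding's inequality, since all coordinates are nonnegative. □

Let $\Lambda=\{\mu\geqq0:\sum_j\mu_j=1\}$. A *direction* is a pair $\theta=(\mu,\nu)$ with $\mu\in\Lambda$ and $\nu\ge0$. It defines the *reduced profits* $\rho_i=\mu\cdot c_i-\nu w_i$. Let $x^\theta$ be the indicator vector of $\{i:\rho_i>0\}$. The *loss* of $y\in[0,1]^n$ is

$$r(y)=\rho\cdot(x^\theta-y)=\sum_i|\rho_i|\,|y_i-x_i^\theta|.$$

For every $u\in\mathbb R^p$,

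$$r(y)+\mu\cdot(Cy-u)+\nu(b-w\cdot y)\quad\text{does not depend on } y. \tag{1}$$

Put $W(\theta)=\mathbb E[w_1x^\theta_1]$. Uniformly in $\mu$, it tends to $1/2$ as $\nu\to0$ and to $0$ as $\nu\to\infty$. Choose $0<\nu_0<1<\nu_1$ such that $W\ge\beta/2+1/4$ for $\nu\le\nu_0$ and $W\le\beta/2$ for $\nu\ge\nu_1$. Define

$$\Theta=\Lambda\times[\nu_0,\nu_1],\qquad\Theta_n=\Theta\cap n^{-1}\mathbb Z^{p+1}.$$

The grid $\Theta_n$ has $O(n^p)$ elements. Passing from $\theta\in\Theta$ to a nearest grid direction changes each $\rho_i$ by $O(1/n)$.

Let $\alpha=\nu_0/4$, $Q=[\alpha,3\alpha]^p$ and $\varphi=(2\alpha)^{-p}$. For fixed $\theta\in\Theta$, the pair $(c_i,\rho_i)$ has constant density $1/\nu$ on the set where $c_i\in[0,1]^p$ and $\rho_i\le\mu\cdot c_i\le\rho_i+\nu$. This set contains $Q\times[-\alpha,\alpha]$. Two facts follow.

- **(D1)** The density of $\rho_i$ is at most $1/\nu_0$. On $[-\alpha,\alpha]$ it is at least $(2\alpha)^p/\nu_1$.
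- **(D2)** Given a value $\rho_i\in[-\alpha,\alpha]$, the density of $c_i$ is at most $\varphi$. On $Q$ it is at least 1.

### 2.2 Gibbs points

The *Gibbs point* of direction $\theta$ and temperature $T>0$ has the components $y_i=1/(1+e^{-\rho_i/T})$. It is the unique maximizer of $\rho\cdot y+TH(y)$ on the cube. With $\lambda_i=|\rho_i|/T$ we have

$$|y_i-x_i^\theta|\le h(y_i)\le(1+\lambda_i)e^{-\lambda_i}\le2e^{-\lambda_i/2},\qquad y_i(1-y_i)\le e^{-\lambda_i}. \tag{2}$$

Let $\pi=\pi_{\theta,T}$ be the product distribution on $\{0,1\}^n$ with mean $y$. Define

$$\Phi(y')=-\sum_i\bigl(y_i'\ln y_i+(1-y_i')\ln(1-y_i)\bigr)=\frac{r(y')}{T}+\sum_i\ln(1+e^{-\lambda_i}). \tag{3}$$

Then $\Phi(y')\ge H(y')$, with equality at $y'=y$. For binary $x$ we have $\Phi(x)=-\ln\pi(x)$. In particular, at most $n^a$ binary vectors satisfy $\Phi(x)\le aL$.

**Lemma 2** *There are constants $0<t_0<t_1$, depending only on $p$ and $\beta$, such that w.h.p. the following holds for all $\theta\in\Theta$.*

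1. *If the Gibbs point has entropy between $L$ and $(p+1)L$, then $t_0\sigma\le T\le t_1\sigma$.*
2. *If $T\le t_1\sigma$, then uniformly in $R\ge0$,*
$$\sum_{i:\,|\rho_i|\ge R\sigma}e^{-\lambda_i/2}=O\bigl(e^{-R/(2t_1)}L\bigr).$$

*Proof* Take $\kappa$ from Lemma 1 for $\eta=1/6$, and put $t_0=\nu_0\kappa$. Suppose that $T<t_0\sigma$. By (D1), each slab $jT\le\pm\rho_i<(j+1)T$ contains at most $L/6$ items. Then (2) gives $H(y)\le\frac L3\sum_{j\ge0}(1+j)e^{-j}<L$.

For a large constant $t_1$, Lemma 1 and (D1) give more than $2(p+1)L$ items with $|\rho_i|\le t_1\sigma$. If $T>t_1\sigma$, each of them has entropy at least $h(1/(1+e))>1/2$. This proves part 1.

Each slab $(R+j)\sigma\le\pm\rho_i<(R+j+1)\sigma$ contains $O(L)$ items, and these have $\lambda_i\ge(R+j)/t_1$. Summing over $j\ge0$ proves part 2. □

We reserve a small part of the capacity, namely

$$\Delta=\frac{\varepsilon t_0}{4\nu_1}\,\sigma L.$$

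For $u\in\mathbb R^p$ and an entropy level $E\in[L,(p+1)L]$, consider the convex program

$$\max\{s:\ Cy\geqq u+s\mathbf 1,\ \ w\cdot y\le b-\Delta,\ \ H(y)\ge E,\ \ y\in[0,1]^n\}. \tag{4}$$

**Lemma 3** *There is a constant $\gamma>0$ such that w.h.p. the following holds for all $u$ and $E$. If $(y,s)$ is optimal for (4), then $y$ is a Gibbs point with $\theta\in\Theta$ and $t_0\sigma\le T\le t_1\sigma$, and*

$$H(y)=E,\qquad w\cdot y=b-\Delta,\qquad\mu\cdot(Cy-u)=s.$$

*Call $u$ balanced if $\max_ju_j-\min_ju_j\le\gamma n$. For balanced $u$ we also have $\mu_j\ge1/(2p)$ for all $j$, and $Cy=u+s\mathbf 1$.*

*Proof* The point $(\beta/2)\mathbf 1$, with sufficiently negative $s$, is strictly feasible. Hence there are Lagrange multipliers $\mu\in\Lambda$, $\nu\ge0$ and $T\ge0$ such that complementary slackness holds and $y$ maximizes $\rho\cdot y+TH(y)$ on the cube.

Almost surely any $p+1$ items are linearly independent, so at most $p$ reduced profits vanish. Thus $T=0$ would imply $H(y)\le p\ln2<E$. It follows that $T>0$, that $y$ is a Gibbs point, and that $H(y)=E$.

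By (2), $\|y-x^\theta\|_1=O(L)$. Lemma 1 therefore gives $w\cdot y=nW(\theta)+o(n)$. The weight constraint forces $\nu>\nu_0$. It is then tight, which forces $\nu<\nu_1$. Lemma 2 bounds $T$, and complementary slackness gives $\mu\cdot(Cy-u)=s$.

Lemma 1 also gives $(Cy)_k-(Cy)_j=nM_{kj}(\theta)+o(n)$, where

$$M_{kj}(\theta)=\int_{[0,1]^p}(z_k-z_j)\min\{1,\mu\cdot z/\nu\}\,dz.$$

Suppose that $\mu_k>\mu_j$, and average the integrand with its image under exchanging $z_j$ and $z_k$. The result is nonnegative, and it is positive almost everywhere near the origin. By compactness there is $\gamma>0$ with $M_{kj}\ge2\gamma$ whenever $\theta\in\Theta$ and $\mu_k-\mu_j\ge1/(2p)$.

Now let $u$ be balanced and let $\mu_k\ge1/p$ be the largest multiplier. Constraint $k$ is tight, so $(Cy)_k-(Cy)_j\le u_k-u_j\le\gamma n$ for all $j$. Hence $\mu_k-\mu_j<1/(2p)$. All multipliers are therefore at least $1/(2p)$, and all objective constraints are tight. □

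**Lemma 4** *Let $y,\theta,T$ be obtained from Lemma 3 at level $E$, and let $u'$ satisfy $\mu\cdot(Cy-u')\le1/n$. Then every $y'\in P$ with $Cy'\geqq u'$ satisfies $\Phi(y')\le E+\varepsilon L/4+1$ and*

$$r(y')=O(\sigma L),\qquad\mu\cdot(Cy'-u')=O(\sigma L),\qquad b-w\cdot y'=O(\sigma L). \tag{5}$$

*Proof* By (1),

$$r(y')+\mu\cdot(Cy'-u')+\nu(b-w\cdot y')\le r(y)+1/n+\nu_1\Delta.$$

The three terms on the left are nonnegative, and $r(y)\le TE=O(\sigma L)$ by (3). This gives (5). Moreover, $\Phi(y')-E=(r(y')-r(y))/T\le1+\varepsilon L/4$. □

### 2.3 Rounding above the threshold

Matching $p$ objective values to precision $1/n$ should require about $n^p$ choices, that is, entropy $pL$. The next theorem shows that slightly more is enough in every direction.

**Theorem 1** *W.h.p., for every Gibbs point $y$ with $\theta\in\Theta$ and $H(y)=(p+\varepsilon)L$, there is $x\in\{0,1\}^n$ with $Cx>Cy$ and $w\cdot x\le w\cdot y+\Delta$.*

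*Proof* We use a large constant $R$, and an integer constant $B$ that is large in terms of $R$. In this proof the constants implied by $O$ and $\Omega$ depend on neither of them. Steps 1–3 establish properties of every grid direction. Step 4 applies them to $y$.

Fix $\theta'\in\Theta_n$ and condition on its reduced profits $\rho'_i$. Call an item

- a *core item* if $|\rho'_i|\le R\sigma$,
- *near* if $R\sigma<|\rho_i'|\le2R\sigma$,
- *far* if $2R\sigma<|\rho_i'|\le\sqrt L\,\sigma$.

By Lemma 1 and (D1), we need only consider outcomes in which the core $I$ has $O(RL)$ items, and there are $\Omega(RL)$ near items and $\Omega(L^{3/2})$ far items of each sign. Conditionally, the profit vectors of these items are independent and satisfy (D2).

Form $\Omega(RL)$ disjoint pairs of near items with opposite signs, and $\Omega(L^{3/2})$ such pairs of far items. Each pair defines an *exchange* in $x^{\theta'}$: insert the negative item and remove the positive one. Its *effect* is the resulting change of the profit vector. The effects are independent. By (D2), each has density at least $\alpha^p$ on $[-\alpha,\alpha]^p$.

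Split $I$, in index order, into $J\le|I|/B+1$ blocks of at most $B$ items. Assignments to a subset of the items are extended by zeros when $C$ is applied to them. A product $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_J$ of sets of binary assignments to the blocks is *admissible* if $|\mathcal K|\ge n^{p+\varepsilon/2}$. There are at most $2^{2^BJ}$ admissible products, which is polynomial in $n$.

*Step 1: With probability $1-n^{-\omega(1)}$, for every admissible $\mathcal K$, the set $\{C\xi:\xi\in\mathcal K\}+[0,1/n]^p$ has a subset $A_{\mathcal K}$ of diameter at most $\alpha/2$ and volume $\Omega(L^{-1/4})$.*

Fix $\mathcal K$ and put $A_0=[0,1/n]^p$. Suppose that $A_{j-1}$ lies in a unit cube and depends only on the first $j-1$ blocks. Consider its translates $A_{j-1}+C\xi$ for $\xi\in\mathcal K_j$. For $\xi\ne\xi'$ the vector $C(\xi-\xi')$ has density at most $\varphi$. Two translates therefore intersect in expected volume at most $\varphi(\operatorname{vol}A_{j-1})^2$.

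Call block $j$ *bad* if $\operatorname{vol}A_{j-1}<L^{-1/4}$ and the volumes of the pairwise intersections sum to more than $\frac12\operatorname{vol}A_{j-1}$. By Markov's inequality, this has probability at most $2\cdot4^B\varphi L^{-1/4}$, given the earlier blocks.

If the block is bad, or if $\operatorname{vol}A_{j-1}\ge L^{-1/4}$, let $A_j$ be one of the translates. Otherwise the union of the translates has volume at least $\frac12|\mathcal K_j|\operatorname{vol}A_{j-1}$ and lies in a cube of side $B+1$. Divide that cube into unit cubes, and let $A_j$ be the largest of the resulting parts of the union.

The probability of at least $\varepsilon L/(4B)$ bad blocks is at most

$$2^J\bigl(2\cdot4^B\varphi L^{-1/4}\bigr)^{\varepsilon L/(4B)}=n^{-\omega(1)}.$$

Choose $B$ so large that $J\ln(2(B+1)^p)\le\varepsilon L/4$. If there are fewer bad blocks and the volume never reaches $L^{-1/4}$, then

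$$\operatorname{vol}A_J\ge n^{-p}\,|\mathcal K|\,(2(B+1)^p)^{-J}\,2^{-\varepsilon L/4}\ge1,$$

a contradiction. Thus $\operatorname{vol}A_J\ge L^{-1/4}$. Subdividing its unit cube gives $A_{\mathcal K}$. A union bound over $\mathcal K$ completes the step. Fix a point $q_{\mathcal K}\in A_{\mathcal K}$.

*Step 2: With probability at least $1-n^{-p-1}$, every $e$ with $\|e\|\le L$ is within $\alpha/2$ of the total effect of $O(\|e\|+1)$ near exchanges.*

It suffices to approximate each of $O(L^p)$ points of $(\alpha/2)\mathbb Z^p$ to within $\alpha/4$. Start with such a point as the residual $e$, and inspect the near exchanges in turn. While $\|e\|>\alpha/4$, accept an exchange if its effect is within $\alpha/8$ of $\alpha e/(4\|e\|)$, and subtract the effect from $e$.

Each exchange is accepted with conditional probability at least $(\alpha^2/4)^p$. Each accepted exchange reduces $\|e\|$ by at least $\alpha/8$. We need $O(L)$ successes in $\Omega(RL)$ trials. For large $R$, the binomial tail bound gives failure probability at most $n^{-p-2}$ per starting point.

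*Step 3: Given the conclusions of Steps 1 and 2, the following holds with probability $1-n^{-\omega(1)}$. For every admissible $\mathcal K$ and every $g\in n^{-1}\mathbb Z^p$ with $\|g-q_{\mathcal K}\|\le L$, there are $\xi\in\mathcal K$, a set of $O(\|g-q_{\mathcal K}\|+1)$ near exchanges with total effect $e'$, and one far exchange with effect $d$, such that*

$$C\xi+e'+d\in g-[0,1/n]^p. \tag{6}$$

Condition also on the core and near items. Apply Step 2 to $g-q_{\mathcal K}$ to obtain $e'$. The set $g-e'-A_{\mathcal K}$ lies in $[-\alpha,\alpha]^p$. Each far exchange has its effect in this set with probability $\Omega(L^{-1/4})$, and such an effect gives (6). All far exchanges fail with probability $\exp(-\Omega(L^{5/4}))$. There are only polynomially many pairs $(\mathcal K,g)$, so the claim follows.

By a union bound, w.h.p. the conclusion of Step 3 holds for all $\theta'\in\Theta_n$.

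*Step 4: Rounding $y$.* Let $\theta'=(\mu',\nu')$ be a grid direction nearest to $\theta$, with core $I$. Outside $I$ we have $|\rho_i|\ge(R-1)\sigma$ and $x_i^\theta=x_i^{\theta'}$. Lemma 2 and (2) give

$$\sum_{i\notin I}|y_i-x_i^{\theta'}|\le\sum_{i\notin I}h(y_i)\le\zeta L,\qquad\zeta=Ke^{-R/(2t_1)}, \tag{7}$$

where $K>0$ does not depend on $R$. Take $R$ so large that $\zeta\le\varepsilon/4$.

Draw an assignment $\xi$ to block $j$ from the marginal of $\pi$. Consider the $p$ components of $C\xi$, the number $\rho'\cdot\xi/(R\sigma)$, and the negative logarithm of the probability of $\xi$. Each of these $p+2$ variables has variance at most $B$. For the last one, this follows from $y_i(1-y_i)\lambda_i^2\le1$.

Let $\mathcal K_j$ consist of the assignments for which all these variables are within $D_B=\sqrt{2(p+2)B}$ of their means. By Chebyshev's inequality, $\mathcal K_j$ has probability at least $1/2$. If $H_j$ is the entropy of $y$ on the block, each member has probability at most $e^{-H_j+D_B}$. Hence $|\mathcal K_j|\ge\frac12e^{H_j-D_B}$.

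Take $B$ so large that $J(D_B+\ln2)\le\zeta L$. Then $\ln|\mathcal K|\ge(p+\varepsilon-2\zeta)L$, so $\mathcal K$ is admissible. Every $\xi\in\mathcal K$ satisfies

$$\Bigl\|\sum_{i\in I}(\xi_i-y_i)c_i\Bigr\|\le\zeta L,\qquad\Bigl|\sum_{i\in I}(\xi_i-y_i)\rho_i'\Bigr|\le R\zeta\sigma L. \tag{8}$$

Put $g_0=Cy-\sum_{i\notin I}x_i^{\theta'}c_i$, and choose $g\in n^{-1}\mathbb Z^p$ with $g-g_0\in(1/n,2/n]^p$. By (7) and (8), $\|g-q_{\mathcal K}\|\le3\zeta L\le L$. Step 3 therefore applies. Let $x$ equal the resulting $\xi$ on $I$, and let it equal $x^{\theta'}$, modified by the chosen exchanges, outside $I$. By (6),

$$Cx-Cy\in(0,2/n]^p.$$

Outside $I$, replacing $y$ by $x^{\theta'}$ does not decrease the total reduced profit. Each of the $O(\zeta L+1)$ near exchanges decreases it by at most $4R\sigma$. The far exchange decreases it by at most $2\sqrt L\sigma$. Together with (8), this gives

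$$\nu'\,w\cdot(x-y)=\mu'\cdot(Cx-Cy)+\rho'\cdot(y-x)\le O(R\zeta)\,\sigma L+o(\sigma L).$$

Since $R\zeta\to0$ as $R\to\infty$, a sufficiently large $R$ yields $w\cdot(x-y)\le\Delta$. □

**Corollary 1** *There is a constant $K_1$ such that w.h.p. the following holds. For every empty zone $\Gamma(u)$ there are $\theta\in\Theta$ and $T\in[t_0\sigma,t_1\sigma]$ such that every $y'\in P$ with $Cy'\geqq u$ satisfies (5) and*

$$H(y')\le\Phi(y')\le(p+3\varepsilon/2)L.$$

*If $u$ is balanced, then also $\|Cy'-u\|<K_1\sigma L$.*

*Proof* Solve (4) with $E=(p+\varepsilon)L$. Theorem 1 gives $x\in X$ with $Cx>u+s\mathbf 1$. Since the zone is empty, $\mu\cdot(Cy-u)=s<0$. Apply Lemma 4 with $u'=u$. For balanced $u$, combine (5) with $\mu_j\ge1/(2p)$. □

## 3 The size of branch-and-bound trees

### 3.1 Likely solutions

We first replace the parameters in Corollary 1 by finitely many. A *grid pair* is a pair $(\theta,T)$ with $\theta\in\Theta_n$ and $T\in n^{-1}\mathbb Z\cap[t_0\sigma,t_1\sigma]$. There are $O(L)$ such temperatures.

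**Lemma 5** *W.h.p. the following holds. Let $\theta\in\Theta$ and $T\in[t_0\sigma,t_1\sigma]$, and let $\Phi'$ belong to a nearest grid pair. Then $\Phi'(x)\le\Phi(x)+O(1)$ for every binary $x$ with $\Phi(x)\le(p+2)L$.*

*Proof* Put $f(t)=\ln(1+e^t)$. The $i$th term of $\Phi(x)$ is $f(\lambda_i)$ if $x_i\ne x_i^\theta$, and $f(-\lambda_i)$ otherwise. Passing to the grid pair changes its argument by $O((1+\lambda_i)/L)$.

We have $f'\le1$ and $f(\lambda_i)\ge(1+\lambda_i)/2$. The terms of the first kind therefore change by $O(\Phi(x)/L)=O(1)$ in total. Since $f'(t)\le e^t$, a term of the second kind changes by $O(e^{-\lambda_i/2}/L)$. These changes sum to $O(1)$ by Lemma 2. □

Fix $a\ge1$. A binary vector $x$ is *$a$-likely* if $|w\cdot x-b|\le L^2$ and $\pi_{\theta,T}(x)\ge n^{-a}$ for some grid pair. It is an *$a$-candidate* if, in addition, $0\le b-w\cdot x\le L^3/n$.

For $\theta\in\Theta_n$ define

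$$I_\theta=\{i:|\rho_i|\le at_1\sigma L\},\qquad b_\theta=b-\sum_{i:\,\rho_i>at_1\sigma L}w_i.$$

Call $\theta$ *relevant* if $|I_\theta|\le L^3$ and $|b_\theta|\le L^3$. By Lemma 1, w.h.p. all sets $I_\theta$ have $O(L^2)$ elements. By (3), a vector with $\pi_{\theta,T}(x)\ge n^{-a}$ agrees with $x^\theta$ outside $I_\theta$. Hence only relevant directions give rise to $a$-likely vectors.

**Lemma 6** *For fixed $a\ge1$ the following statements hold w.h.p.*

1. *There are $O(n^{p-1}L^3)$ relevant directions and at most $n^{p-1+a}L^{O(1)}$ $a$-likely vectors.*
2. *For each grid pair, let a family $F_{\theta,T}\subseteq\{0,1\}^{I_\theta}$ be determined by its reduced profits. Suppose that $|F_{\theta,T}|\le2L^3n^a$ whenever $|I_\theta|\le L^3$. Then there are at most $n^{p-2+a}L^{O(1)}$ triples $(\theta,T,\xi)$ with $\theta$ relevant, $\xi\in F_{\theta,T}$ and*
$$b_\theta-L^3/n\le\sum_{i\in I_\theta}w_i\xi_i\le b_\theta. \tag{9}$$
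*In particular, there are at most $n^{p-2+a}L^{O(1)}$ $a$-candidates.*

*Proof* Suppose that $(\mu,\nu)$ and $(\mu,\nu')$ are relevant and $\nu<\nu'$. Consider the cell

$$\nu w_i<\mu\cdot c_i-at_1\sigma L\le\nu'w_i,\qquad w_i\ge\alpha/(2\nu_1).$$

Its items have total weight at most $b_{(\mu,\nu')}-b_{(\mu,\nu)}\le2L^3$, so there are $O(L^3)$ of them. Integration over $c_i\in Q$ shows that its volume is $\Omega(\nu'-\nu)$. Lemma 1 gives $n(\nu'-\nu)=O(L^3)$. There are $O(n^{p-1})$ choices of $\mu$, which proves part 1.

This bound fails with probability at most $1/n$, and $|\Theta_n|=O(n^p)$. The expected number of relevant directions is therefore also $O(n^{p-1}L^3)$.

For part 2, fix a grid pair. Condition on all reduced profits and on the items outside $I_\theta$. This determines $b_\theta$, the family $F_{\theta,T}$, and whether $\theta$ is relevant. The weights $w_i=(\mu\cdot c_i-\rho_i)/\nu$, $i\in I_\theta$, remain independent. By (D2) their densities are at most $p\varphi\nu_1$, since some $\mu_j$ is at least $1/p$.

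Each nonzero $\xi$ thus satisfies (9) with probability $O(L^3/n)$. The zero vector contributes at most one triple per pair. Sum over the grid pairs and apply Markov's inequality with a factor $L$. For the last assertion, let $F_{\theta,T}$ consist of the restrictions of the vectors with $\pi_{\theta,T}(x)\ge n^{-a}$. □

### 3.2 Upper bounds

**Theorem 2** *W.h.p. every empty zone satisfies $\tau(u)\le n^{p+3\varepsilon}$. Moreover, under any branching rule, a tree that splits only nodes that are live for this zone has at most $n^{p+1+3\varepsilon}$ leaves.*

*Proof* Take $\theta$ and $T$ from Corollary 1. A live node contains a point $y'\in P$ with $Cy'>u$. Let $x$ agree with the fixed variables of the node, and with $x^\theta$ on its free variables. Then $r(x)\le r(y')$, and so $\Phi(x)\le(p+3\varepsilon/2)L$.

Nodes of equal depth are disjoint faces. Each depth therefore has at most $n^{p+3\varepsilon/2}$ live nodes. No node of depth $n$ is live, because the zone is empty. This proves the second assertion.

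For the first, branch in order of decreasing $|\rho_i|$. By (5), a live node can fix a variable differently from $x^\theta$ only if $|\rho_i|=O(\sigma L)$. There are $O(L^2)$ such variables. Each earlier depth has at most one live node. The tree thus has at most $n+O(L^2)n^{p+3\varepsilon/2}$ inner nodes. □

Many zones lead to the same likely vectors. A single tree can exploit this.

**Theorem 3** *W.h.p. the whole search region $S$ is refuted by one tree with at most $n^{2p-1+3\varepsilon}$ leaves.*

*Proof* Put $a=p+2\varepsilon$. We first show that every live node contains an $a$-likely vector. Let $y'\in P$ lie in the node, with $Cy'\in S$. The zone $\Gamma(Cy')$ is empty, so Corollary 1 applies to it. Define $x$ as in the preceding proof. By (5) and Lemma 1,

$$\|x-y'\|_1\le\|x^\theta-y'\|_1\le|\{i:|\rho_i|\le\sigma\}|+r(y')/\sigma=O(L).$$

Thus $|w\cdot x-b|=O(L)$, and Lemma 5 shows that $x$ is $a$-likely.

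Let $I_0$ consist of the first $\lceil n/L^3\rceil$ items. Call the restriction of an $a$-likely vector to $I_0$ its *pattern*. For each grid direction, $|I_\theta\cap I_0|$ is binomial with mean $O(1/L)$. W.h.p. it is at most $\varepsilon L$ for all grid directions. By Lemma 6 there are then at most $n^{p-1+\varepsilon}L^{O(1)}$ patterns.

Next consider grid directions $\theta,\theta'$ with $\|\mu/\nu-\mu'/\nu'\|\ge L^6/n$. An item has $x_i^\theta\ne x_i^{\theta'}$ with probability at least

$$\int_Q|(\mu/\nu-\mu'/\nu')\cdot z|\,dz=\Omega(L^6/n).$$

W.h.p., for all such pairs, $\Omega(L^3)$ items of $I_0$ have this property. Since $I_\theta$ and $I_{\theta'}$ have size $O(L^2)$, these directions cannot produce the same pattern.

Fix a pattern and one direction that produces it. For any other direction producing it, the numbers $\rho_i/\nu$ differ by at most $pL^6/n$. All likely vectors with this pattern therefore agree outside a slab $|\rho_i|=O(L^6/n)$. This slab contains $O(L^6)$ items.

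Now split only live nodes, in three stages. First branch on $I_0$. Then branch on the variables on which all likely vectors with the current pattern agree. Finally branch on the remaining variables. The first two stages have at most $n$ inner nodes per pattern. The last has $O(L^6)$ inner nodes per likely vector. No node of depth $n$ is live. By Lemma 6, the number of leaves is at most $(n^{p+\varepsilon}+n^{2p-1+2\varepsilon})L^{O(1)}$. □

**Remark 1** Theorem 3 bounds the size of a certificate. Testing one of its leaves against $S$ may require more than one linear program. A bound on actual computing time is given in Sect. 5.

### 3.3 A lower bound for every zone cover

The next lemma shows that a tree must resolve almost all the entropy of a Gibbs point in order to exclude its outcome vector.

**Lemma 7** *W.h.p. the following holds for every point $y$ obtained from Lemma 3. Every tree that refutes the one-point set $\{Cy\}$ has at least $e^{H(y)-\varepsilon L}$ leaves.*

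*Proof* By Lemma 2, we can choose a constant $R$ such that the items outside $I=\{i:|\rho_i|\le R\sigma\}$ carry entropy at most $\varepsilon L/4$. We have $|I|=O(L)$. Since $T\ge t_0\sigma$, the values $y_i$, $i\in I$, are bounded away from 0 and 1.

Let $e\in\mathbb R^p$ be a Euclidean unit vector. The cell given by $|\rho_i|\le R\sigma$ and $|e\cdot c_i|\le L^{-1/6}$ has volume $O(\sigma L^{-1/6})$. By Lemma 1 it contains at most $\varepsilon L/8$ items. Every $F\subseteq I$ with $|F|\ge\varepsilon L/4$ therefore satisfies $\sum_{i\in F}|e\cdot c_i|\ge\varepsilon L^{5/6}/8$ for all $e$. Equivalently,

$$\sum_{i\in F}[-1,1]\,c_i\quad\text{contains the Euclidean ball of radius }\varepsilon L^{5/6}/8\text{ about }0. \tag{10}$$

Draw $\xi$ from $\pi$ and follow it to a leaf. Let $\bar y$ be the conditional expectation of $\xi$ given this leaf. It agrees with the leaf on the fixed variables and with $y$ on the free ones. Conditional expectation does not increase variance. By (2) and Lemma 2,

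$$\mathbb E\|C(\bar y-y)\|_2^2=O(L),\qquad\mathbb E\bigl(\rho\cdot(\bar y-y)\bigr)^2\le\sum_i\rho_i^2y_i(1-y_i)=O(\sigma^2L).$$

With probability $1-O(L^{-1/3})$ the leaf thus satisfies

$$\|C(\bar y-y)\|_2\le L^{2/3},\qquad|\rho\cdot(\bar y-y)|\le\sigma L^{2/3}. \tag{11}$$

Suppose that such a leaf has at least $\varepsilon L/4$ free variables in $I$. By (10), we can change each of them by $O(L^{-1/6})$ to obtain a point $y'$ with $Cy'=Cy$. This point still lies in the face of the leaf. Furthermore,

$$\nu\,w\cdot(y'-y)=\rho\cdot(y-y')\le\sigma L^{2/3}+O(L^{-1/6})\,|I|R\sigma=o(\sigma L).$$

Since $w\cdot y=b-\Delta$, we obtain $y'\in P$. The leaf is live, a contradiction.

In every leaf satisfying (11), the free variables therefore carry entropy at most $\varepsilon L/2$. The other leaves have total probability $o(1)$ and carry entropy $O(L)$. The expected entropy of the free variables is thus at most $\varepsilon L$. By the chain rule, the random leaf has entropy at least $H(y)-\varepsilon L$. This is a lower bound on the logarithm of the number of leaves. □

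**Theorem 4** *W.h.p. every zone cover contains at least $n^{2p-2-\varepsilon}$ zones $\Gamma(u)$ with*

$$\tau(u)\ge\tau(u+n^{-1}\mathbf 1)\ge n^{p-2\varepsilon}.$$

*In particular, $\sum\tau(u)\ge n^{3p-2-3\varepsilon}$ for every zone cover.*

*Proof* Put $D=L^3/n$ and

$$V=\{v\in D\mathbb Z^p:\ v_p=0,\ \ 0\le v_j\le\gamma n/2\text{ for all }j\}.$$

Then $|V|=\Omega((n^2/L^3)^{p-1})$. For $v\in V$, solve (4) with $u=v$ and $E=(p-\varepsilon)L$. Call the solution $y^v$, and put $z^v=Cy^v$. By Lemma 3, $z^v-v$ is a multiple of $\mathbf 1$, and all multipliers $\mu_j$ are at least $1/(2p)$. Distinct points $z^v$ are thus at distance at least $D/2$. This is much larger than $\sigma L=L^2/n$.

Say that $x\in X$ *blocks* $v$ if $Cx\geqq z^v-n^{-1}\mathbf 1$. In that case Lemma 4 gives

$$\Phi(x)\le(p-3\varepsilon/4)L+1,\qquad b-w\cdot x=O(\sigma L),\qquad\|Cx-z^v\|=O(\sigma L).$$

By Lemma 5, $x$ is a $(p-\varepsilon/2)$-candidate. By the last estimate, it blocks only one element of $V$. Lemma 6 shows that at most $n^{2p-2-\varepsilon/2}L^{O(1)}=o(|V|)$ elements are blocked.

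If $v$ is not blocked, then $z^v-n^{-1}\mathbf 1\in S$. Every zone cover therefore has a member $\Gamma(u)$ with $z^v\in\Gamma(u+n^{-1}\mathbf 1)$. Lemma 7 gives $\tau(u+n^{-1}\mathbf 1)\ge n^{p-2\varepsilon}$. A tree that refutes $\Gamma(u)$ also refutes this smaller zone.

It remains to show that an empty zone $\Gamma(u)$ contains at most one of the points $z^v$. Suppose that it contains $z^v$ and that $z_j^v-u_j\ge K_1\sigma L$ for some $j$. Let $u'$ be obtained from $z^v$ by lowering component $j$ by $K_1\sigma L$. Then $u'$ is balanced, and $\Gamma(u')\subseteq\Gamma(u)$ is empty. This contradicts Corollary 1 with $y'=y^v$. Hence $\|z^v-u\|<K_1\sigma L$, which determines $v$. □

**Remark 2** The shift by $n^{-1}\mathbf 1$ makes Theorem 4 apply to small feasibility tolerances as well. It also covers augmented ε-constraint scalarizations with augmentation parameter at most $1/(pn^2)$, since their augmentation term is at most $1/n$ on the whole cube.

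**Corollary 2** *W.h.p. every efficient solution is a $(p+2\varepsilon)$-candidate, and*

$$n^{2p-2-\varepsilon}\le|Z_N|\le n^{2p-2+3\varepsilon}.$$

*Proof* If $x$ is efficient, then $\Gamma(Cx)$ is empty. Corollary 1 with $y'=x$, followed by Lemma 5, gives the first assertion. Lemma 6 then gives the upper bound.

For $v\in V$, Corollary 1 shows that the zone with corner $u=z^v-K_1\sigma L\,\mathbf 1$ is not empty. It therefore contains a nondominated point $z$. Applying (1) in the direction of $y^v$ gives $\mu\cdot(z-u)=O(\sigma L)$. Hence $\|z-z^v\|=O(\sigma L)$, and different $v$ give different nondominated points. □

For $p\le3$ the natural decomposition has at most $2|Z_N|+1$ zones (Dächert and Klamroth 2015). In these cases Theorems 2 and 4 and Corollary 2 match. The least total tree size over all zone covers is $n^{4+o(1)}$ for $p=2$ and $n^{7+o(1)}$ for $p=3$.

## 4 Related approaches

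### 4.1 Decomposition and disjunctive constraints

The description of the search region by zones is developed in Dächert and Klamroth (2015) and Klamroth et al. (2015). Kirlik and Sayın (2014) and Özlen et al. (2014) organize their ε-constraint problems differently, but also infer completeness from refuted zones. Theorem 4 does not depend on this organization.

Sylva and Crema (2004) and Boland et al. (2017) search several zones at once by disjunctive constraints. Multiobjective branch-and-bound, surveyed by Przybylski and Gandibleux (2017), prunes nodes against the whole search region, as the tree in Theorem 3 does. Our results show that treating zones jointly can save a polynomial factor in the number of nodes. They do not show that a particular disjunctive formulation achieves this saving. They are therefore consistent with the experiments of Dächert et al. (2024).

### 4.2 Random integer programs

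Lueker (1982) bounded the expected integrality gap of random knapsack problems by $O((\ln n)^2/n)$. Dyer and Frieze (1989) treated several constraints by repairing a rounded LP solution with items of small reduced cost. Such items form the *core* of Balas and Zemel (1980). Core algorithms were analyzed probabilistically by Goldberg and Marchetti-Spaccamela (1984) and Beier and Vöcking (2004).

Dey et al. (2023) proved that branch-and-bound builds trees of polynomial size on random packing problems with a fixed number of constraints. Borst et al. (2023) treated Gaussian data. The proof of Theorem 2 uses their idea of charging nodes to binary vectors of small loss. These works treat a single program with a prescribed right-hand side, and they bound the degree of the polynomial only from above. We need the exact degree, uniformly over right-hand sides that depend on the instance.

Two other ideas are borrowed. Step 1 of Theorem 1 adapts the volume growth argument of Lueker (1998) for random subset sums. The use of a maximum entropy point to count integer points goes back to Barvinok and Hartigan (2010).

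### 4.3 Dynamic programming and ranking

Smoothed analysis bounds the expected number of nondominated points in our model by $O(n^{2p-2})$ (Moitra and O'Donnell 2012; Brunsch and Röglin 2015). Lower bounds for related models are given by Brunsch et al. (2014). We include Corollary 2 in order to express the other results in terms of the output size.

The dynamic program of Nemhauser and Ullmann (1969) treats the weight as a further criterion. The smoothed bounds limit its expected number of states to $O(n^{2p+1})$. This is the best bound for computing $Z_N$ in our model that we know to follow from published work.

The algorithm in the next section lowers the exponent to $2p-2+\varepsilon$. It is related to two-phase methods, which rank solutions by weighted sums (Przybylski et al. 2010), and to the biobjective cores of Gomes da Silva et al. (2008). The entropy threshold tells us how far the ranking has to go.

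## 5 An almost linear-time algorithm

By Corollary 2, it suffices to list all $a$-candidates for $a=p+2\varepsilon$. Each grid pair has up to $n^a$ vectors of probability at least $n^{-a}$. Only a fraction of about $1/n$ of them is expected to fill the knapsack closely enough. Algorithm 1 avoids generating the others by the two-list technique of Horowitz and Sahni (1974).

The probability of a partial assignment below is its marginal probability under $\pi_{\theta,T}$. We count arithmetic operations, comparisons and evaluations of $\exp$ and $\ln$ at unit cost. The constants defining the grid depend only on $p$ and $\beta$.

**Algorithm 1: Listing candidates**

*Input:* $C$, $w$, $b$ and $\varepsilon$. *Output:* a set of feasible outcome vectors.

1. Set $a\leftarrow p+2\varepsilon$ and $Y\leftarrow\emptyset$.
2. For each $\mu\in\Lambda\cap n^{-1}\mathbb Z^p$, find the relevant grid directions $\theta=(\mu,\nu)$.
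3. For each relevant $\theta$, each grid temperature $T$ and each $j\in I_\theta$:
   - (a) List the set $F_j^-$ of assignments to the items of $I_\theta$ before $j$ that have probability at least $n^{-a/2}$.
   - (b) List the corresponding set $F_j^+$ for the items after $j$, and sort it by weight.
   - (c) For each member of $F_j^-\times\{0,1\}$, use binary search in $F_j^+$ to find all completions that satisfy (9).
   - (d) Extend each result by $x^\theta$ outside $I_\theta$, and add its outcome vector to $Y$.
4. Return the nondominated vectors of $Y$.

**Theorem 5** *W.h.p. Algorithm 1 returns exactly $Z_N$ and uses at most $n^{2p-2+3\varepsilon}$ operations.*

*Proof* By (9), all generated solutions are feasible. Let $x$ be an $a$-candidate, with grid pair $(\theta,T)$. Then $\theta$ is relevant. By Lemma 1 and (D1), $I_\theta$ is nonempty.

Let $j$ be the last item of $I_\theta$ such that the part of $x$ on the items of $I_\theta$ before $j$ has probability at least $n^{-a/2}$. If $j$ is the last item of $I_\theta$, the part after $j$ is empty and has probability 1. Otherwise the part up to and including $j$ has probability less than $n^{-a/2}$. Since $\pi_{\theta,T}(x)\ge n^{-a}$, the part after $j$ then has probability greater than $n^{-a/2}$. In both cases $x$ is generated. By Corollary 2, $Y$ contains $Z_N$, so the output is correct.

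For fixed $\mu$, the value $b_\theta$ is nondecreasing in $\nu$. Bisection therefore finds the relevant directions with $nL^{O(1)}$ operations. The same bound covers computing their sets $I_\theta$ and the profit of the items fixed outside $I_\theta$.

Each list $F_j^\pm$ has at most $n^{a/2}$ members. It can be built item by item, because extending an assignment never increases its probability. Apart from reporting the completions, Steps 2 and 3 thus take $n^{p-1}(n+n^{a/2})L^{O(1)}$ operations. Since $a\ge2$, this is at most $n^{p-2+a}L^{O(1)}$.

Apply Lemma 6 with

$$F_{\theta,T}=\bigcup_{j\in I_\theta}F_j^-\times\{0,1\}\times F_j^+.$$

Each triple counted there is reported at most $L^3$ times. Its outcome vector takes $O(L^3)$ operations to compute. Reporting therefore also takes $n^{p-2+a}L^{O(1)}$ operations.

Finally, the nondominated vectors among $M$ vectors in fixed dimension can be found with $M(\ln M)^{O(1)}$ operations (Kung et al. 1975). The total is $n^{2p-2+2\varepsilon}L^{O(1)}$. □

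Since $\varepsilon$ is arbitrary, Corollary 2 shows that the exponent in Theorem 5 can be brought arbitrarily close to that of the output size. A solution for each point is available as a direction $\theta$ together with an assignment to $I_\theta$.

## 6 Summary and further ideas

For random knapsack problems with a fixed number of objectives, the number of solver calls does not reflect the work of an objective space method. With LP-based variable branching, $N^{1-o(1)}$ of the zones require trees of size $n^{p-o(1)}$. Much of this work is repeated, since one tree for the whole search region is smaller by a factor of at least $N^{1/2-o(1)}$. Listing the likely solutions directly gives an algorithm whose running time is almost linear in $N$.

The results have limits. They are asymptotic and concern real coefficients, and we have not tested Algorithm 1 numerically. The algorithm is correct with high probability over the instance, but it does not certify its output. The lower bound does not cover cutting planes, general disjunctions or trees that are reused between calls. For $p\ge4$ we have not proved a matching upper bound on the total tree size of a zone cover.

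Two questions seem especially worth pursuing. The first is whether cuts in the decision space can lower the exponent $p$ for a single zone. The second is whether the entropy threshold extends to assignment and travelling salesman problems, where the number of constraints grows with the instance.

## References

Balas E, Zemel E (1980) An algorithm for large zero-one knapsack problems. Oper Res 28:1130–1154

Barvinok A, Hartigan JA (2010) Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. Adv Appl Math 45:252–289

Beier R, Vöcking B (2004) Probabilistic analysis of knapsack core algorithms. In: Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms

Boland N, Charkhgard H, Savelsbergh M (2017) A new method for optimizing a linear function over the efficient set of a multiobjective integer program. Eur J Oper Res 260:904–919

Borst S, Dadush D, Huiberts S, Tiwari S (2023) On the integrality gap of binary integer programs with Gaussian data. Math Program 197:1221–1263

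Brunsch T, Röglin H (2015) Improved smoothed analysis of multiobjective optimization. J ACM 62(1), Article 4

Brunsch T, Goyal N, Rademacher L, Röglin H (2014) Lower bounds for the average and smoothed number of Pareto-optima. Theory Comput 10:237–256

Dächert K, Klamroth K (2015) A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. J Global Optim 61:643–676

Dächert K, Fleuren T, Klamroth K (2024) A simple, efficient and versatile objective space algorithm for multiobjective integer programming. Math Methods Oper Res. https://doi.org/10.1007/s00186-023-00841-0

Dey SS, Dubey Y, Molinaro M (2023) Branch-and-bound solves random binary IPs in poly(n)-time. Math Program 200:569–587

Dyer ME, Frieze AM (1989) Probabilistic analysis of the multidimensional knapsack problem. Math Oper Res 14:162–176

Goldberg AV, Marchetti-Spaccamela A (1984) On finding the exact solution of a zero-one knapsack problem. In: Proceedings of the 16th ACM Symposium on Theory of Computing

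Gomes da Silva C, Clímaco J, Figueira JR (2008) Core problems in bi-criteria {0,1}-knapsack problems. Comput Oper Res 35:2292–2306

Horowitz E, Sahni S (1974) Computing partitions with applications to the knapsack problem. J ACM 21:277–292

Kirlik G, Sayın S (2014) A new algorithm for generating all nondominated solutions of multiobjective discrete optimization problems. Eur J Oper Res 232:479–488

Klamroth K, Lacour R, Vanderpooten D (2015) On the representation of the search region in multi-objective optimization. Eur J Oper Res 245:767–778

Kung HT, Luccio F, Preparata FP (1975) On finding the maxima of a set of vectors. J ACM 22:469–476

Lueker GS (1982) On the average difference between the solutions to linear and integer knapsack problems. In: Applied probability – computer science: the interface, vol 1. Birkhäuser, Boston

Lueker GS (1998) Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Struct Algorithms 12:51–62

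Moitra A, O'Donnell R (2012) Pareto optimal solutions for smoothed analysts. SIAM J Comput 41:1266–1284

Nemhauser GL, Ullmann Z (1969) Discrete dynamic programming and capital allocation. Manag Sci 15:494–505

Özlen M, Burton BA, MacRae CAG (2014) Multi-objective integer programming: an improved recursive algorithm. J Optim Theory Appl 160:470–482

Przybylski A, Gandibleux X (2017) Multi-objective branch and bound. Eur J Oper Res 260:856–872

Przybylski A, Gandibleux X, Ehrgott M (2010) A two phase method for multi-objective integer programming and its application to the assignment problem with three objectives. Discrete Optim 7:149–165

Sylva J, Crema A (2004) A method for finding the set of non-dominated vectors for multiple objective integer linear programs. Eur J Oper Res 158:46–55
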